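# One-step implicit sampling with a sliced Wasserstein loss: global convergence on smooth log-Lipschitz perturbations of a Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step implicit sampler (OSIS) is trained to match its own output after a few steps of MCMC. Its existing convergence theory needs exact Langevin diffusion and exact optimal transport in the ambient space. Its main benchmarks use Metropolis-adjusted Langevin steps, finite batches and the sliced Wasserstein loss. We prove global convergence with these three ingredients, for sufficiently short refinements. The target is any smooth log-Lipschitz perturbation of a standard Gaussian in dimension $d\ge2$, so it may be multimodal. The generator is updated either in distribution space or by appending an explicit ReLU block built from the sorted batch. With high probability, the second algorithm reaches sliced Stein discrepancy $\varepsilon$ and keeps its KL divergence to the target bounded. Its cost is polynomial in $d$, $1/\varepsilon$, the smoothness constant, the number of refinement steps and the initial KL divergence. With shrinking refinement times and growing batches, the last iterate converges to the target with high probability. The main step is an approximate descent inequality for KL divergence that needs no smoothness of the modelled density. We do not treat gradient training of a fixed architecture.

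## 1 Introduction

**One-step amortised sampling.** Given an energy $\mathcal E:\mathbb R^d\to\mathbb R$, one would like a map that turns noise into a draw from $\pi\propto e^{-\mathcal E}$ in one forward pass. Training may query $\mathcal E$, but has no samples from $\pi$. Pauline et al. (2026) propose OSIS for this task. It applies a short Markov chain $K$ to the modelled distribution $\rho$, freezes the result $K\rho$, and moves $\rho$ so as to reduce a divergence from $K\rho$.

**The gap between the analysis and the algorithm.** Pauline et al. prove convergence when $K$ is exact Langevin diffusion and the divergence is $\mathcal W_2^2$ between whole distributions. The new iterate then lies on the geodesic from $\rho$ to $K\rho$, and inherits progress from its endpoint. However, estimating $\mathcal W_2$ requires in general a batch exponential in $d$. Their main benchmarks use the sliced Wasserstein loss, which clearly beats minibatch optimal transport in their 32-dimensional ablation.

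A sliced step does not follow a geodesic to $K\rho$, so that argument is lost. Convergence is not to be expected on general grounds either. Even if $K$ returns exact samples from $\pi$, the resulting sliced Wasserstein flow can fail to converge for smooth, positive, heavy-tailed densities (Choi & Seo, 2026).

**Our contributions.** We take $d\ge2$ and $\mathcal E(x)=|x|^2/2+U(x)$, where $U$ has three bounded derivatives. No convexity is assumed. The kernel is a short run of unadjusted or Metropolis-adjusted Langevin (ULA or MALA). We first identify a Lyapunov function:

1. We prove that a sliced step decreases KL divergence by a multiple of the squared sliced distance between $\rho$ and $K\rho$, up to a higher-order error in the refinement time. This holds for every $\rho$ with finite KL divergence (Theorem 4.1).

The inequality covers the update in distribution space, and also an update computed from one random batch. Iterating it gives:

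2. We prove that the last iterate converges to $\pi$ with high probability, from any initialisation with finite KL divergence, when refinement times shrink and batches grow (Theorem 4.2).

The finite-batch update builds an actual network, one block per step, and assumes no optimisation oracle. This leads to:

3. We bound the cost of reaching sliced Stein discrepancy $\varepsilon$ by a polynomial in $d$, $1/\varepsilon$ and the other problem parameters (Corollary 4.3). If all derivatives of $U$ are bounded, we also obtain a rate in Gaussian maximum mean discrepancy (MMD). Its exponent is universal, and its constant depends on the target (Corollary 4.4).

## 2 Method: distilling MCMC refinements along random directions

### 2.1 Preliminaries

**Projections.** For a unit vector $\omega$, let $\rho^\omega$ be the law of $\omega\cdot X$ when $X\sim\rho$. We write $\mathbb E_\omega$ for the uniform average over the sphere. A law $\mu$ on $\mathbb R$ has distribution function $F_\mu$ and quantile function $Q_\mu$. If $\mu$ is atomless, the optimal map from $\mu$ to $\nu$ is $Q_\nu\circ F_\mu$.

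**Refinement kernels.** Fix an integer $\ell\ge1$. For a refinement time $h$, put $\delta=h/\ell$. The kernel $K$ performs $\ell$ steps with proposal $\mathcal N(x-\delta\nabla\mathcal E(x),2\delta I)$. Either all proposals are accepted (ULA), or each is subjected to the Metropolis–Hastings test (MALA).

### 2.2 Training updates

Let $\rho_k=(G_k)_\#q$ be the output law of the generator. A step with learning rate $\eta\in(0,\frac12]$ draws independent uniform directions $\omega_1,\dots,\omega_P$, where $P\ge1$. It builds nondecreasing maps $T_j$ and sets

$$G_{k+1}=\Phi\circ G_k,\qquad \Phi(x)=x+\frac\eta P\sum_{j=1}^P\big(T_j(\omega_j\cdot x)-\omega_j\cdot x\big)\,\omega_j .\tag{1}$$

**Population step.** Here $T_j$ is the optimal map from $\rho_k^{\omega_j}$ to $(K\rho_k)^{\omega_j}$. Then (1) is a Wasserstein gradient step on the sliced loss $\frac1{2P}\sum_j\mathcal W_2^2\big(\rho^{\omega_j},(K\rho_k)^{\omega_j}\big)$.

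**Finite-batch step.** Choose an integer resolution $J$ and a batch size $B\ge J^7$ divisible by $J^2$.

1. Draw $x_1,\dots,x_B$ independently from $\rho_k$, and refine each to $y_i\sim K(\cdot\mid x_i)$.
2. For each direction $\omega_j$, sort the numbers $\omega_j\cdot x_i$ and, separately, the numbers $\omega_j\cdot y_i$.
3. For $J\le i\le J^2-J$, let $a_i$ and $b_i$ be the entries of rank $iB/J^2$ in the two lists.
4. Let $T_j$ interpolate the points $(a_i,b_i)$ linearly, and be constant beyond the extreme knots.

The pairs $(a_i,b_i)$ form a regularly spaced subset of the matching that defines the empirical sliced loss. The map $\Phi$ consists of an affine skip connection and at most $PJ^2$ ReLU units. The trained generator is deterministic and never evaluates $\mathcal E$.

## 3 Connections and related work

**Connection to other implicit samplers.** Li et al. (2017) train a generator on its own MCMC refinements, and Yi & Liu (2023) use a sliced Wasserstein loss in such a scheme. Pauline et al. (2026) obtain geometric rates in KL for exact Langevin and exact $\mathcal W_2$, under a log-Sobolev inequality and a lower curvature bound. Our rates are slower and use weaker discrepancies, but they hold for a computable update. We know of no earlier global convergence theorem for the sliced training rule on multimodal targets.

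**Connection to sliced Wasserstein flows.** Replacing $K\rho$ by a fixed target gives iterative distribution transfer (Pitié et al., 2007) and the sliced Wasserstein flow (Bonnotte, 2013). Dai & Seljak (2021) stack such maps into a network. Cozzi & Santambrogio (2025) prove convergence of the flow to an isotropic Gaussian, and Thurin et al. (2026) give rates between Gaussians. From Pitié et al. and from Cozzi & Santambrogio we take the observation that a sliced step changes entropy through the entropies of the projections. For an isotropic Gaussian, the change in energy is also determined by the projections. For other targets it is not, and this is our main difficulty.

**Connection to projected gradient flows of KL.** As $h\to0$, the population step formally becomes the Radon–Wasserstein gradient flow of Hess-Childs et al. (2026). They derive that flow formally, and prove well-posedness and qualitative convergence for a regularised version. Our proof works at positive $h$ and does not use the flow. Chen & Liu (2025) compose rotated mean-field fits, and prove a stationarity guarantee when each fit is solved exactly.

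Bounds in a Stein discrepancy or in Fisher information are the usual polynomial guarantees without convexity, both for Stein variational gradient descent (Korba et al., 2020; Banerjee et al., 2025) and for Langevin algorithms (Balasubramanian et al., 2022). Our discrepancy is a relative of the sliced Stein discrepancies of Gong et al. (2021).

## 4 Theoretical analysis

### 4.1 Setting

**Assumption A.** We have $d\ge2$ and $\mathcal E(x)=|x|^2/2+U(x)$. The function $U$ is $C^2$, with $|\nabla U|\le L$ and $\|\nabla^2U\|\le L$ for some $L\ge1$. When $K$ is MALA, $\nabla^2U$ is also $L$-Lipschitz.

After rescaling, this includes every finite Gaussian mixture with a common isotropic covariance. It also includes every posterior with a standard Gaussian prior whose log-likelihood has three bounded derivatives.

**Discrepancies.** Define

$$S_\omega(\rho)=\sup_{|\varphi|,|\varphi'|,|\varphi''|\le1}\Big|\mathbb E_{X\sim\rho}\big[\varphi'(\omega\cdot X)-\omega\cdot\nabla\mathcal E(X)\,\varphi(\omega\cdot X)\big]\Big| .$$

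The *sliced Stein discrepancy* $S$ and the *normalised sliced loss* $D$ are given by

$$S(\rho)^2=\mathbb E_\omega S_\omega(\rho)^2,\qquad D(\rho)=h^{-2}\,\mathbb E_\omega\mathcal W_1^2\big(\rho^\omega,(K\rho)^\omega\big).$$

Under a second moment bound, $S(\rho_n)\to0$ implies $\rho_n\to\pi$ (Lemma A.7). Throughout, $C$ denotes a universal constant whose value may change between occurrences.

### 4.2 Main results

All proofs are in Appendix A.

**Theorem 4.1 (Descent of one step).** *Suppose Assumption A holds and $\mathrm{KL}(\rho\|\pi)<\infty$. Let $M\ge d+L+\ell+\int|x|^2d\rho$, $h\le M^{-C}$ and $\eta\in(0,\frac12]$. Let $\rho^+$ result from a population step, or from a finite-batch step with $J\ge h^{-3}$. There is an event $\mathcal G$ such that*

$$\mathbb E\big[\mathrm{KL}(\rho^+\|\pi)\,\mathbf 1_{\mathcal G}\big]\le \mathrm{KL}(\rho\|\pi)-\frac{\eta h}4D(\rho)+M^C\eta h^{33/32}.\tag{2}$$

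*The event has probability one for the population step, and at least $1-4Pe^{-2J}$ for the finite-batch step. Moreover,*

$$S(\rho)^2\le2D(\rho)+M^Ch^{1/2}.\tag{3}$$

**Theorem 4.2 (Global convergence).** *Suppose Assumption A holds. Let $\max\{1,\mathrm{KL}(\rho_0\|\pi)\}\le D_0<\infty$, $\varepsilon\in(0,\frac12)$ and $M_0=(d+L+\ell+D_0)/\varepsilon$. Run either step with a deterministic schedule, finite or infinite, such that*

$$\eta_k\le\tfrac12,\qquad h_k\le M_0^{-C},\qquad\sum_k\eta_kh_k^{33/32}\le M_0^{-C}.$$

*For finite-batch steps take $J_k\ge\max\{P,\eta_k^{-1},h_k^{-3}\}$. Then the following hold together with probability at least $1-\varepsilon$.*

1. *$\sup_k\mathrm{KL}(\rho_k\|\pi)\le4D_0/\varepsilon$ and $\sum_k\eta_kh_kS(\rho_k)^2\le33D_0/\varepsilon$.*
2. *If $\sum_k\eta_kh_k=\infty$, then $\mathcal W_p(\rho_k,\pi)\to0$ for every $1\le p<2$.*

The schedule $\eta_k=\frac12$, $h_k=h_0/(k+1)$ qualifies for small $h_0$. If $\rho_0=\mathcal N(0,I)$, Gaussian concentration gives $\mathrm{KL}(\rho_0\|\pi)\le L^2/2$, so one may take $D_0=L^2$.

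**Corollary 4.3 (Polynomial cost).** *In the setting of Theorem 4.2, fix $P$. There is a finite-batch schedule of length $N$ such that, for $k$ uniform in $\{0,\dots,N-1\}$, with probability at least $1-2\varepsilon$,*

$$S(\rho_k)\le\varepsilon\qquad\text{and}\qquad\mathrm{KL}(\rho_k\|\pi)\le4D_0/\varepsilon .$$

*The size of the appended network, the number of arithmetic operations, and the number of evaluations of $G_0$, $\mathcal E$ and $\nabla\mathcal E$ are polynomial in $M_0$, with universal exponents.*

The KL bound excludes a generator that memorises MCMC output, since an empirical measure has infinite KL divergence.

**Corollary 4.4 (Rate in MMD).** *Suppose also that $U$ is smooth and that each of its derivatives of positive order is bounded. For the MMD of any fixed Gaussian kernel, the output of Corollary 4.3 satisfies $\mathrm{MMD}(\rho_k,\pi)\le C_\pi\sqrt\varepsilon$ on the same event. The constant $C_\pi$ depends only on $U$, $d$ and the kernel.*

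**Idea of the proof.** In direction $\omega$, the step is driven by the conditional force $\mathbb E[\omega\cdot\nabla U(X)\mid\omega\cdot X]$. If this were a smooth function, the projection would nearly follow a one-dimensional Langevin diffusion, and descent would follow. But the generator receives no noise, so nothing smooths its density. The conditional force may oscillate at scale $\sqrt h$. The direct bound on the resulting error is then of order $h$, as large as the descent itself.

We show that, on average over $\omega$, these oscillations are bounded by the Fisher information of the refined projections. That Fisher information is in turn bounded by the dissipation in the same step. The error can therefore be absorbed into the dissipation, and no regularity has to be carried from one iteration to the next.

## 5 Practical considerations

**Refinement kernel.** The theorems need a short total refinement time, so MALA accepts almost every proposal. Step sizes adapted to a fixed acceptance rate are not covered.

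**Batch size and architecture.** The exponents are not optimised and are far from practical. Their role is to show that no exponential dependence on $d$ is needed for Corollary 4.3. The network grows during training, whereas Pauline et al. train a fixed network by gradient descent.

**Multimodality.** A small Stein discrepancy does not by itself certify the weights of well-separated modes. The weights are correct in the limit, by Theorem 4.2. The price of learning them appears in $C_\pi$, which may be exponentially large.

## 6 Conclusion

Under Assumption A, matching a generator to a short Langevin refinement along random lines is a globally convergent sampling algorithm. This remains true with Metropolis corrections and finite batches. The reason is that KL divergence is an approximate Lyapunov function, although the algorithm never estimates it. Two questions remain open. One is whether energies with only a bounded Hessian can be treated. The other is whether the descent inequality survives gradient training of a fixed network.

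## Appendix A Extended theoretical analysis

### A.1 Additional notation

Until the end of §A.4, fix $\rho$, $M$ and $h$ as in Theorem 4.1. We write $a\lesssim b$ for $a\le M^Cb$, and $a=O(b)$ for $|a|\lesssim b$. These bounds are uniform in $\omega$, $\eta$, $P$, $J$ and $B$. For a density $\mu$, let $H(\mu)=-\int\mu\log\mu$. On $\mathbb R$, let $I(\mu)=\int(\mu')^2/\mu$.

As in Vempala & Wibisono (2019), we interpolate ULA by

$$dX_s=-\nabla\mathcal E(X_{\lfloor s\rfloor})\,ds+\sqrt2\,d\xi_s,\qquad X_0\sim\rho,\quad 0\le s\le h .$$

Here $\xi$ is a Brownian motion and $\lfloor s\rfloor$ is the largest multiple of $\delta$ not exceeding $s$. For a direction $\omega$, put

$$A_s=\omega\cdot X_s,\qquad f_s=-\omega\cdot\nabla U(X_{\lfloor s\rfloor}),\qquad\beta_s=f_s-A_{\lfloor s\rfloor}.$$

Let $\mu_s,F_s,Q_s,I_s$ be the density, distribution function, quantile function and Fisher information of $A_s$. For $s>0$, $\mu_s$ is a mixture of Gaussians with a common variance, so it is smooth and positive. For $p\in(0,1)$ define

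$$g_s(p)=\mathbb E[f_s\mid F_s(A_s)=p],\qquad\gamma_s(p)=\mathbb E[\beta_s\mid F_s(A_s)=p],\qquad v=Q_h-Q_0 .$$

The inner product $\langle\cdot,\cdot\rangle$ is that of $L^2(0,1)$. We have $|g_s|\le L$ and $\gamma_0=g_0-Q_0$. Since $\|X_s\|_2\lesssim1$ and $\|X_s-X_t\|_2\lesssim|s-t|^{1/2}$,

$$\|Q_s-Q_t\|_2\lesssim|s-t|^{1/2},\qquad\|f_s-f_0\|_2+\|\beta_s-\beta_0\|_2\lesssim\sqrt s,\qquad\|\gamma_s-g_s+Q_s\|_2\lesssim\sqrt h.\tag{4}$$

Set $r_0=h^3$, so that $r_0\le\delta$. Then $\|\mu_{r_0}\|_\infty\le h^{-3/2}$ and $\|\mu_h\|_\infty\lesssim h^{-1/2}$.

**Entropy balance.** The densities $\mu_s$ solve the Fokker–Planck equation with drift $\mathbb E[\beta_s\mid A_s=\cdot\,]$. We use two standard facts.

- A solution with finite second moments, finite initial entropy and drift in $L^2(\mu_s\,ds)$ has time-integrable Fisher information (Bogachev et al., 2015, Theorem 7.4.1).
- A solution of the continuity equation with velocity $w_s\in L^2(\mu_s\,ds)$ is absolutely continuous in $\mathcal W_2$. If its Fisher information is time-integrable, its entropy is absolutely continuous with derivative $-\int w_s\mu_s'$ (Ambrosio et al., 2005, Theorem 8.3.1, §10.1.2 and §10.4).

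Apply these on $[r_0,h]$. In quantile coordinates the velocity is $\dot Q_s=\gamma_s-(\mu_s'/\mu_s)\circ Q_s$. Hence

$$\frac d{ds}H(\mu_s)=\|\dot Q_s\|_2^2-\langle\gamma_s,\dot Q_s\rangle,\qquad I_s=\|\dot Q_s-\gamma_s\|_2^2 .\tag{5}$$

Define the action, its normalised mean, and a remainder:

$$\mathcal A=\int_{r_0}^h\|\dot Q_s\|_2^2\,ds,\qquad\Lambda=1+\frac{\mathbb E_\omega\mathcal A}h,\qquad R=\langle\gamma_0,v\rangle-\int_{r_0}^h\langle\gamma_s,\dot Q_s\rangle\,ds .$$

By (5), $\mathcal A\le2(H(\mu_h)-H(\mu_{r_0}))+O(h)\lesssim\log(1/h)$, so $\Lambda$ is finite. Also by (5),

$$H(\mu_h)-H(\mu_{r_0})+\langle\gamma_0,v\rangle=\mathcal A+R,\qquad\int_{r_0}^h\mathbb E_\omega I_s\,ds\lesssim h\Lambda.\tag{6}$$

### A.2 The remainder is small on average

The first lemma is in the spirit of velocity averaging (Golse et al., 1988) and of the energy method for projections (Kaufman, 1968). Let $k_\lambda(t)=e^{-|t|/\lambda}/(2\lambda)$.

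**Lemma A.1 (Averaging over directions).** *Let $X,V$ be random vectors in $\mathbb R^d$, with $d\ge2$ and $|V|\le L$. Suppose $\omega\cdot X$ has density $\mu_\omega$, and put $m_\omega(t)=\mathbb E[\omega\cdot V\mid\omega\cdot X=t]\,\mu_\omega(t)$. Then*

$$\|\mu_\omega-k_\lambda*\mu_\omega\|_2^2\le C\lambda I(\mu_\omega),\qquad\mathbb E_\omega\|m_\omega-k_\lambda*m_\omega\|_2^2\le C\lambda L^2\,\mathbb E_\omega I(\mu_\omega).$$

*Proof.* A density with Fisher information $I$ satisfies $\|\mu\|_\infty\le\|\mu'\|_1\le\sqrt I$, $\|\mu\|_2^2\le\|\mu\|_\infty$ and $\|\mu'\|_2^2\le\|\mu\|_\infty I$. Therefore

$$\int|t|\,|\hat\mu(t)|^2dt\le C\|\mu\|_2\|\mu'\|_2\le CI .$$

Also $(1-\hat k_\lambda(t))^2\le\lambda^2t^2/(1+\lambda^2t^2)\le\lambda|t|$. Plancherel's theorem gives the first claim.

For the second, let $(X',V')$ be an independent copy of $(X,V)$, and let $\epsilon>0$. We have $|\hat m_\omega(t)|\le|\mathbb E\,Ve^{it\omega\cdot X}|$. In polar coordinates,

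$$\mathbb E_\omega\int|t|e^{-\epsilon t^2}\big|\mathbb E\,Ve^{it\omega\cdot X}\big|^2dt=c_d\int_{\mathbb R^d}|z|^{2-d}e^{-\epsilon|z|^2}\big|\mathbb E\,Ve^{iz\cdot X}\big|^2dz=\mathbb E\big[V\cdot V'\,\mathcal K_\epsilon(X-X')\big],$$

where $\mathcal K_\epsilon$ is the Fourier transform of $c_d|z|^{2-d}e^{-\epsilon|z|^2}$. For $d\ge2$ this integrable function is a positive mixture of centred Gaussians, so $\mathcal K_\epsilon\ge0$. The right side is thus at most $L^2\,\mathbb E\,\mathcal K_\epsilon(X-X')$. By the same identity with $V$ replaced by the scalar $1$, this equals

$$L^2\,\mathbb E_\omega\int|t|e^{-\epsilon t^2}|\hat\mu_\omega(t)|^2dt\le CL^2\,\mathbb E_\omega I(\mu_\omega).$$

Let $\epsilon\to0$ and apply Plancherel's theorem again. ∎

By (6), we can fix a time $r\in[h^{5/4},2h^{5/4}]$, independent of $\omega$, such that

$$\mathbb E_\omega I_r\lesssim h^{-1/4}\Lambda.\tag{7}$$

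**Lemma A.2 (The conditional force varies slowly after time $r$).**

$$\mathbb E_\omega\int_r^h\|g_s-g_r\|_2^2\,ds\lesssim h^{17/16}\Lambda .$$

*Proof.* Take $\lambda=h^{7/16}$ and $k=k_\lambda$. Put $m_s=(g_s\circ F_s)\mu_s$ and

$$e_s=\|m_s-k*m_s\|_1+\|\mu_s-k*\mu_s\|_1 .$$

If $\int t^2|u|\,dt\lesssim1$, then splitting the integral at $|t|=\|u\|_2^{-2/5}$ gives $\|u\|_1\lesssim\|u\|_2^{4/5}$. Lemma A.1, with $X=X_s$ and $V=-\nabla U(X_{\lfloor s\rfloor})$, therefore gives $\mathbb E_\omega e_s\lesssim(\lambda\,\mathbb E_\omega I_s)^{2/5}$.

Let $\tilde g=(k*m_r)/(k*\mu_r)$. Since $|k'|=k/\lambda$ almost everywhere, we have $|\tilde g|\le L$ and $|\tilde g'|\le2L/\lambda$. Since $\|k'\|_1=1/\lambda$,

$$\|k*(m_s-m_r)\|_1\le\mathbb E|f_s-f_r|+\frac L\lambda\,\mathbb E|A_s-A_r|\lesssim\frac{\sqrt h}\lambda .$$

The same bound holds for $k*(\mu_s-\mu_r)$. Hence

$$\|g_s-\tilde g\circ Q_s\|_1=\|m_s-\tilde g\mu_s\|_1\le\|m_s-k*m_r\|_1+L\|\mu_s-k*\mu_r\|_1\lesssim e_s+\frac{\sqrt h}\lambda .$$

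Also $\|\tilde g\circ Q_s-\tilde g\circ Q_r\|_1\lesssim\sqrt h/\lambda$. It follows that

$$\|g_s-g_r\|_2^2\le2L\|g_s-g_r\|_1\lesssim e_s+e_r+h^{1/16}.$$

Integrate, using (6), (7) and Jensen's inequality. The result is $\lesssim h\big((h^{3/16}\Lambda)^{2/5}+h^{1/16}\big)\lesssim h^{17/16}\Lambda$. ∎

Before time $r$ the force may change substantially. The next lemma shows that the transport displacement is too regular to detect this change.

**Lemma A.3 (Fine scales do not matter).**

$$\mathbb E_\omega\big|\langle g_0-g_r,\,Q_h-Q_r\rangle\big|\lesssim h^{33/32}\Lambda .$$

*Proof.* Let $u=Q_h\circ F_r-\mathrm{id}$. It is $C^1$, with $u'>-1$. Put $W=\|u\|_{L^2(\mu_r)}\le\sqrt{h\mathcal A}$, and let $u_\theta$ be $u$ clipped to $[-\theta,\theta]$.

*Step 1: the derivative is small.* Integration by parts gives $\int u_\theta'\mu_r=-\int u_\theta\mu_r'\le W\sqrt{I_r}$. Since $u_\theta'\ge-1$, Fatou's lemma gives the same bound for $\int u'\mu_r$. By (5),

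$$\int\log(1+u')\,\mu_r=H(\mu_h)-H(\mu_r)\ge-\frac14\int_r^h\|\gamma_s\|_2^2\,ds\ge-M^Ch .$$

Now $x-\log(1+x)\ge(x_-)^2/2$, so $\int(u')_-^2\,\mu_r\lesssim W\sqrt{I_r}+h$. Writing $|x|=x+2x_-$, we obtain for every $\theta$

$$\int|u_\theta'|\,\mu_r\lesssim W\sqrt{I_r}+\big(W\sqrt{I_r}+h\big)^{1/2}.\tag{8}$$

*Step 2: a coupling.* Let $Z=A_r$ and $Z'=Q_r(F_0(A_0))$. Both have law $\mu_r$, and $\|Z-Z'\|_2\lesssim\sqrt r$ by (4). The inner product in the lemma equals $\mathbb E[f_0u(Z')-f_ru(Z)]$. Its absolute value is thus $\lesssim\sqrt r\,W+\mathbb E|u(Z)-u(Z')|$.

Take $\sigma=h^{19/32}$. By Cauchy–Schwarz and Chebyshev, the event $|Z-Z'|>\sigma$ contributes $O(W\sqrt r/\sigma)$ to the last expectation. On its complement, replacing $u$ by $u_\sigma$ costs at most $2W^2/\sigma$. What remains is at most

$$\mathbb E\int_{Z-\sigma}^{Z+\sigma}|u_\sigma'|=\int|u_\sigma'(t)|\,\mu_r([t-\sigma,t+\sigma])\,dt\le2\sigma\int|u_\sigma'|\,\mu_r+6\sigma^2\sqrt{I_r}.$$

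For the last inequality, use

$$\mu_r([t-\sigma,t+\sigma])\le2\sigma\mu_r(t)+\sigma\int_{t-\sigma}^{t+\sigma}|\mu_r'|$$

and Fubini's theorem. The variation of $u_\sigma$ on an interval of length $2\sigma$ is at most $6\sigma$, because $|u_\sigma|\le\sigma$ and $u_\sigma'\ge-1$.

*Step 3: averaging.* We have $\mathbb E_\omega W^2\le h^2\Lambda$. With (7), this gives $\mathbb E_\omega[W\sqrt{I_r}]\lesssim h^{7/8}\Lambda$. Using (8), the means of

$$\frac{W\sqrt r}\sigma,\qquad\frac{W^2}\sigma,\qquad\sigma\int|u_\sigma'|\,\mu_r,\qquad\sigma^2\sqrt{I_r}$$

are $\lesssim\Lambda$ times $h^{33/32}$, $h^{45/32}$, $h^{33/32}$ and $h^{34/32}$ respectively. The term $\sqrt r\,W$ is smaller than the first of these. ∎

**Lemma A.4.** $\mathbb E_\omega|R|\lesssim h^{33/32}\Lambda$.

*Proof.* Write $R=\langle\gamma_0,Q_{r_0}-Q_0\rangle+\int_{r_0}^h\langle\gamma_0-\gamma_s,\dot Q_s\rangle\,ds$. The first term is $O(h^{3/2})$. By (4), replacing $\gamma_0-\gamma_s$ by $g_0-g_s$ costs $O(h\sqrt{\mathcal A})$. The integral over $[r_0,r]$ is then $O(\sqrt{r\mathcal A})$. These three terms have mean $\lesssim h^{9/8}\Lambda$. The rest equals

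$$\langle g_0-g_r,\,Q_h-Q_r\rangle+\int_r^h\langle g_r-g_s,\dot Q_s\rangle\,ds .$$

Lemma A.3 bounds the first term. By Lemma A.2 and Cauchy–Schwarz, the second has mean absolute value $\lesssim(h^{17/16}\Lambda)^{1/2}(h\Lambda)^{1/2}=h^{33/32}\Lambda$. ∎

### A.3 Metropolis corrections and finite batches

Let $\nu=(K\rho)^\omega$. It has a density, because $\rho$ does. The density is locally bounded below, since the paths whose last proposal is accepted contribute a positive lower semicontinuous function. Define the tail term

$$\Theta=h\,\mathbb E\big[A_0^2;\ |A_0|>h^{-5/8}\big]\lesssim h .$$

We have only second moments, so $\Theta$ need not be $o(h)$. It will be cancelled by part of $\mathcal A$.

**Lemma A.5 (Comparison with ULA).**

$$\|\nu-\mu_h\|_1\lesssim h^{3/2},\qquad\mathcal W_1(\nu,\mu_h)\lesssim h^{5/4},\qquad\frac12\int t^2(\nu-\mu_h)\,dt\le\Theta+O(h^{9/8}).$$

*Moreover, with $h'=1-(1-\delta)^\ell$, we have $\|v+h'Q_0\|_{20}\lesssim\sqrt h$.*

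*Proof.* Run $K$ from $X_0$ with the same standard Gaussian vectors $\zeta_1,\dots,\zeta_\ell$ as the ULA chain, and call the output $Y$. Then $Y=X_h$ outside the event $\Gamma$ that some proposal is rejected. For ULA, $\Gamma$ is empty. For MALA, the log acceptance ratio of a move from $x$ to $y$ is

$$\Big[\mathcal E(x)-\mathcal E(y)+\tfrac12(y-x)\cdot\big(\nabla\mathcal E(x)+\nabla\mathcal E(y)\big)\Big]+\frac\delta4\big(|\nabla\mathcal E(x)|^2-|\nabla\mathcal E(y)|^2\big).$$

The bracket is an error of the trapezoid rule, of size at most $L|y-x|^3$. We have

$$\min\{1,L|y-x|^3\}\lesssim\delta^2|\nabla\mathcal E(x)|^2+\delta^{3/2}|\zeta|^3 .$$

Along the ULA chain, the second term of the ratio has mean absolute value $\lesssim\delta^{3/2}$, by Cauchy–Schwarz. The two chains agree until the first rejection. Summing over the steps gives $\mathbb P(\Gamma)\lesssim h^{3/2}$, which proves the first bound.

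Let $\Xi=hL+\sqrt{2\delta}\sum_j|\omega\cdot\zeta_j|$, so that $\|\Xi\|_{20}\lesssim\sqrt h$. Both $\omega\cdot Y$ and $A_h$ lie within $\Xi$ of $cA_0$, each for some $c\in[1-h,1]$. For $A_h$ we have $c=1-h'$. Since the monotone coupling is optimal in $L^{20}$, this proves the last claim. It also gives

$$|\omega\cdot Y-A_h|\le h|A_0|+2\Xi,\qquad(\omega\cdot Y)^2-A_h^2\le2hA_0^2+4|A_0|\Xi+\Xi^2 .$$

Integrate both over $\Gamma$. Cauchy–Schwarz gives the bound on $\mathcal W_1$, and also $\mathbb E[\Xi^2;\Gamma]\lesssim h^{7/4}$. Next, $h\,\mathbb E[A_0^2;\Gamma]\le\Theta+h^{-1/4}\,\mathbb P(\Gamma)$. Finally, Hölder's inequality gives

$$\mathbb E[|A_0|\Xi;\Gamma]\le\|A_0\|_2\|\Xi\|_{12}\,\mathbb P(\Gamma)^{5/12}\lesssim h^{9/8}.\qquad∎$$

For the finite-batch step, let $\mathcal G$ be the event that, in all $P$ directions, both empirical distribution functions are uniformly within $J^{-3}$ of the true ones. By Massart (1990), a deviation larger than $t$ from $B$ independent samples has probability at most $2e^{-2Bt^2}$. Hence $\mathbb P(\mathcal G)\ge1-4Pe^{-2J}$. No independence between the $x_i$ and the $y_i$ is needed. For the population step, $\mathcal G$ is the whole space.

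Put $\psi(t)=\eta^{-1}\log(1-\eta+\eta t)$ for $t\ge0$. Then $\psi\ge\log$, $\psi\ge-2$ and $0<\psi'\le2$.

**Lemma A.6 (The fitted map).** *Let $T$ be the map built in direction $\omega$ by either step, and let $T_*=Q_\nu\circ F_0$. On $\mathcal G$,*

$$\int|T-T_*|\,\mu_0\lesssim h^{9/8},\qquad\int T^2\mu_0\le\int t^2\nu+O(h^{9/8}),$$

$$\int\psi(T')\,\mu_0\ge H(\mu_h)-H(\mu_{r_0})-O(h^{9/8}).$$

*Proof. Step 1: regularised entropies.* Let $\epsilon=h^3$ and $\chi(x)=x\log(\epsilon+1/x)$. For a nonnegative function $\mu$, set

$$\mathcal H(\mu)=\int\chi(\mu),\qquad\mathcal H^-(\mu)=\mathcal H(\mu)-2\int\frac{\epsilon\mu^2}{1+\epsilon\mu}.$$

Both integrands are concave in $\mu$. So neither functional decreases under convolution with a probability density, or under averaging on intervals. On a probability density, both are within $2\epsilon\|\mu\|_\infty$ of $H(\mu)$.

They also have the following *continuity property*. If $\mu,\tilde\mu$ have mass and second moment $\lesssim1$, and $\|\mu-\tilde\mu\|_1\lesssim h^{3/2}$, then each functional differs between them by $O(h^{9/8})$.

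To see this, put $z=|\mu-\tilde\mu|$. Since $\chi$ is concave, with $\chi(0)=0$ and $\chi'\ge\log\epsilon$,

$$|\chi(\mu)-\chi(\tilde\mu)|\le z\log(1/\epsilon)+z\log(1+1/z).$$

For any $y>0$ we have $z\log(1+1/z)\le z\log(1+1/y)+y$. Take $y=h^2/(1+t^2)$, for which $\log(1+1/y)\le4\log(1/h)+h^2t^2$, and integrate in $t$. The result is $\lesssim h^{3/2}\log(1/h)$. The extra integrand in $\mathcal H^-$ is $2$-Lipschitz in $\mu$, so the property follows.

Next, for $x,y>0$,

$$\psi(y/x)\ge\log\frac{y+\epsilon}{x+\epsilon}-\frac{2\epsilon}{y+\epsilon}.$$

For $y\ge x$ this follows from $\psi\ge\log$. For $y<x$, use in addition $\psi'\le2$ and $\frac{y+\epsilon}{x+\epsilon}-\frac yx\le\frac\epsilon{y+\epsilon}$. If $T$ transports a density $\bar\mu$ monotonically to a density $\bar\nu$, then $T'=\bar\mu/(\bar\nu\circ T)$. Taking $x=1/\bar\mu$ and $y=1/(\bar\nu\circ T)$ gives

$$\int\psi(T')\,\bar\mu\ge\mathcal H^-(\bar\nu)-\mathcal H(\bar\mu).\tag{9}$$

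*Step 2: the population step.* Here $T=T_*$, and only the last claim needs proof. Apply (9) to $\mu_0$ and $\nu$. Lemma A.5 and continuity give $\mathcal H^-(\nu)\ge H(\mu_h)-O(h^{9/8})$.

Let $n$ be the density of $\mathcal N(0,2r_0)$. Since $A_{r_0}=A_0+r_0\beta_0+\sqrt2\,\omega\cdot\xi_{r_0}$, we have $\|n*\mu_0-\mu_{r_0}\|_1\lesssim\sqrt{r_0}=h^{3/2}$. Hence

$$\mathcal H(\mu_0)\le\mathcal H(n*\mu_0)\le H(\mu_{r_0})+O(h^{9/8}).$$

*Step 3: the finite-batch step, moments.* On $\mathcal G$, both $F_0(a_i)$ and $F_\nu(b_i)$ are within $J^{-3}$ of $i/J^2$. So the cell masses $p_i=\mu_0([a_i,a_{i+1}])$ and $q_i=\nu([b_i,b_{i+1}])$ are within $2J^{-3}$ of $J^{-2}$. The mass outside the cells is $O(1/J)$. By Chebyshev's inequality, all knots are $O(\sqrt J)$.

On the $i$th cell, both $T$ and $T_*$ take values in $[Q_\nu((i-1)/J^2),\,Q_\nu((i+2)/J^2)]$. These intervals have bounded overlap, and their endpoints are $O(\sqrt J)$. The cells therefore contribute $O(J^{-3/2})$ to $\int|T-T_*|\mu_0$, and $O(1/J)$ to $\int|T^2-T_*^2|\mu_0$. By Cauchy–Schwarz, the two tails contribute $O(J^{-1/2})$ to the first integral.

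On the upper tail, $T$ equals the last knot $b$. If $b\ge0$, then $T^2\le T_*^2$ there, except on a set of mass at most $2J^{-3}$. If $b<0$, then $b^2\lesssim1$, because $F_\nu(b)\ge\frac12$. In both cases this tail contributes at most $O(1/J)$ to $\int(T^2-T_*^2)\mu_0$. The lower tail is symmetric. As $J\ge h^{-3}$, the first two claims follow.

*Step 4: the finite-batch step, entropy.* Let $\bar\mu$ spread mass $p_i$ uniformly on each $[a_i,a_{i+1}]$. Then $\bar\nu=T_\#\bar\mu$ spreads mass $p_i$ uniformly on each $[b_i,b_{i+1}]$. By the cellwise comparison of Step 3, both have second moment $\lesssim1$. Since $T'$ is constant on cells and $\psi\ge-2$, (9) gives

$$\int\psi(T')\,\mu_0\ge\mathcal H^-(\bar\nu)-\mathcal H(\bar\mu)-O(1/J).$$

Let $\nu^\circ$ be the restriction of $\nu$ to the cells. It is within $O(h^{3/2})$ of $\mu_h$ in $L^1$. Its cellwise average is within $\sum_i|p_i-q_i|=O(1/J)$ of $\bar\nu$. Continuity and concavity give

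$$\mathcal H^-(\bar\nu)\ge\mathcal H^-(\nu^\circ)-O(h^{9/8})\ge H(\mu_h)-O(h^{9/8}).$$

Finally,

$$\|n*\bar\mu-n*\mu_0\|_1\lesssim J^{-1}+r_0^{-1/2}\sum_ip_i(a_{i+1}-a_i)\lesssim h^3 .$$

So $\mathcal H(\bar\mu)\le\mathcal H(n*\bar\mu)\le H(\mu_{r_0})+O(h^{9/8})$, as in Step 2. ∎

### A.4 Proof of Theorem 4.1

*Step 1: reduction to one direction.* Work on $\mathcal G$. The map $\Phi$ is the average of the maps $\Phi_j(x)=x+\eta\,(T_j(\omega_j\cdot x)-\omega_j\cdot x)\,\omega_j$. Each is strongly monotone and differentiable almost everywhere, with symmetric Jacobian at least $(1-\eta)I$. So $\Phi$ is injective. Change of variables and concavity of $\log\det$ give

$$H(\rho^+)-H(\rho)=\int\log\det\nabla\Phi\,d\rho\ge\frac\eta P\sum_j\int\psi(T_j')\,d\rho^{\omega_j}.$$

By convexity,

$$|\Phi(x)|^2-|x|^2\le\frac\eta P\sum_j\big(T_j(\omega_j\cdot x)^2-(\omega_j\cdot x)^2\big).$$

For $U$, first use $|\nabla U|\le L$ to replace each $T_j$ by the corresponding map $Q_h\circ F_0$. By Lemmas A.5 and A.6, this changes $\int U\circ\Phi\,d\rho$ by $O(\eta h^{9/8})$. Taylor's formula then bounds the increase of $\int U\,d\rho$ by $\eta$ times the average over directions of $-\langle g_0,v\rangle+\frac L2\|v\|_2^2$.

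Now add the three bounds. Use Lemmas A.5 and A.6, the identity $\frac12(\|Q_h\|_2^2-\|Q_0\|_2^2)=\langle Q_0,v\rangle+\frac12\|v\|_2^2$, and (6). This gives

$$\mathrm{KL}(\rho^+\|\pi)\le\mathrm{KL}(\rho\|\pi)+\frac\eta P\sum_j\Delta(\omega_j),\qquad\Delta=-\mathcal A-R+\Theta+L\|v\|_2^2+M^Ch^{9/8}.\tag{10}$$

The function $\Delta$ does not depend on the batch. The right side of (10) is always nonnegative, because it also bounds the KL divergence after a population step in the same directions. It therefore bounds $\mathrm{KL}(\rho^+\|\pi)\mathbf 1_{\mathcal G}$ everywhere, and it remains to estimate $\mathbb E_\omega\Delta$.

*Step 2: the action pays for the tail and the loss.* Let $\Omega=\{p:|Q_0(p)|>h^{-5/8}\}$, so that $|\Omega|\lesssim h^{5/4}$. Put $\tilde v=v+h'Q_0$. Since $h-h^2/2\le h'\le h$,

$$\frac1h\int_\Omega v^2\ge(h-h^2)\int_\Omega Q_0^2-2\|Q_0\|_2\|\tilde v\|_{20}|\Omega|^{9/20}\ge\Theta-O(h^{17/16}).$$

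Let $w=\mathcal W_1(\mu_0,\nu)$. We have $\int_\Omega|v|\le\|v\|_2|\Omega|^{1/2}\lesssim h^{9/8}$. With Lemma A.5, this gives $w\le\|v\|_{L^2(\Omega^c)}+O(h^{9/8})$. On the other hand, $\|v\|_2\le\sqrt{h\mathcal A}+O(h^{3/2})$. Hence

$$\Theta+\frac{w^2}{2h}-O(h^{17/16})\le\frac{\|v\|_2^2}h\le\mathcal A+O\big(\sqrt h\,(\mathcal A+h)\big).\tag{11}$$

*Step 3: absorption.* Write $a=\mathbb E_\omega\mathcal A$ and $\theta=\mathbb E_\omega\Theta$. By (10), (11) and Lemma A.4, there is $\kappa=M^Ch^{1/32}$ with

$$\mathbb E_\omega\Delta\le-a+\theta+\kappa(a+h),\qquad\theta+\frac h2D(\rho)\le a+\kappa(a+h).$$

Taking the constant in the hypothesis on $h$ large enough makes $\kappa\le\frac13$. Eliminating $a$,

$$\mathbb E_\omega\Delta\le-\frac{1-\kappa}{1+\kappa}\Big(\theta+\frac h2D(\rho)\Big)+\theta+2\kappa h\le-\frac h4D(\rho)+2\kappa(\theta+h).$$

Since $\theta\lesssim h$, this proves (2).

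*Step 4: the Stein discrepancy.* Let $\varphi$ be admissible in the definition of $S_\omega$, and let $\Psi'=\varphi$. Itô's formula and (4) give

$$\mathbb E\Psi(A_h)-\mathbb E\Psi(A_0)=\int_0^h\mathbb E\big[\varphi'(A_s)+\beta_s\varphi(A_s)\big]ds=h\,\mathbb E\big[\varphi'(A_0)+\beta_0\varphi(A_0)\big]+O(h^{3/2}).$$

As $\Psi$ is $1$-Lipschitz, Lemma A.5 gives $hS_\omega(\rho)\le w+O(h^{5/4})$. Squaring and averaging proves (3). ∎

### A.5 Proofs of the convergence results

**Lemma A.7 (The discrepancy controls convergence).** *Suppose Assumption A holds.*

1. *If $\sup_n\int|x|^2d\rho_n<\infty$ and $S(\rho_n)\to0$, then $\mathcal W_1(\rho_n,\pi)\to0$.*
2. *Under the additional assumption of Corollary 4.4, if $\rho$ has finite second moment and $S(\rho)\le\varepsilon<\frac12$, then $\mathrm{MMD}(\rho,\pi)\le C_\pi\sqrt\varepsilon$.*

*Proof.* Let $\mathcal Lf=\operatorname{div}\nabla f-\nabla\mathcal E\cdot\nabla f$. Testing $S_\omega$ with the real and imaginary parts of $a\mapsto ite^{ita}$ gives

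$$\Big|\int\mathcal Le^{it\omega\cdot x}\,d\rho\Big|\le2(1+|t|)^3S_\omega(\rho).$$

Fourier inversion in polar coordinates then gives, for compactly supported $f\in C^{d+4}$,

$$\Big|\int\mathcal Lf\,d\rho\Big|\le C_d\,\|f\|_{W^{d+4,1}}\,S(\rho).\tag{12}$$

(1) The sequence is relatively compact in $\mathcal W_1$. By (12), any limit point $\rho$ satisfies $\int\mathcal Lf\,d\rho=0$ for all $f\in C_c^\infty$. The drift is Lipschitz, so Echeverría's theorem shows that such a $\rho$ is invariant for the Langevin diffusion (Ethier & Kurtz, 1986, Theorem 4.9.17). The only invariant law is $\pi$.

(2) Below, $c$ denotes constants depending on $U$ and $d$. Let $t\ge L+2$ and $\varphi(a)=1/(1+e^{t-a})$. Since $\varphi'\le\varphi$, we have $\int(a-L-1)\varphi(a)\,d\rho^\omega\le S_\omega(\rho)$. The integrand is at least $\frac12\mathbf 1_{a>t}-e^{L-t}$. Averaging over $\omega$ gives

$$\rho(|x|>2t)\le c\,(\varepsilon+e^{L-t}).$$

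Choose $t=L+2+\log(1/\varepsilon)$.

Let $F$ and its derivatives up to order $d+4$ be bounded by $1$. The function $V=1+|x|^2$ satisfies $\mathcal LV\le-V+c$. The Langevin semigroup therefore satisfies $|\mathsf P_sF-\pi(F)|\le cVe^{-s/c}$ (Meyn & Tweedie, 1993, Theorem 6.1). So $u=-\int_0^\infty(\mathsf P_sF-\pi(F))\,ds$ solves $\mathcal Lu=F-\pi(F)$, with $|u|\le cV$. Interior Schauder estimates on balls of radius $1/(1+|x|)$ bound its derivatives up to order $d+4$ by $c(1+|x|)^c$.

Let $f$ be $u$ times a smooth cutoff that equals $1$ for $|x|\le2t$ and $0$ for $|x|\ge2t+1$. Then $\|f\|_{W^{d+4,1}}\le ct^c$ and $|\mathcal Lf-F+\pi(F)|\le ct^c\,\mathbf 1_{|x|>2t}$. By (12) and the tail bound,

$$|\rho(F)-\pi(F)|\le ct^c\varepsilon\le c\sqrt\varepsilon .$$

The unit ball of a Gaussian reproducing kernel Hilbert space has uniformly bounded derivatives of each order, which proves the claim. ∎

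**Proof of Theorem 4.2.** We first bound moments by KL divergence. Since $U$ is $L$-Lipschitz, Jensen's inequality gives

$$\mathrm{KL}(\rho\|\mathcal N(0,I))\le\mathrm{KL}(\rho\|\pi)+L\Big(\int|x|\,d\rho+\sqrt d\Big).$$

The variational formula for KL gives $\frac14\int|x|^2d\rho\le\mathrm{KL}(\rho\|\mathcal N(0,I))+\frac d2\log2$. Hence

$$\int|x|^2d\rho\le C\big(\mathrm{KL}(\rho\|\pi)+d+L^2\big).\tag{13}$$

Let $\mathcal G_k$ be the event of Theorem 4.1 at step $k$. Let $Y_k=\mathrm{KL}(\rho_k\|\pi)$ if $\mathcal G_0,\dots,\mathcal G_{k-1}$ all hold, and $Y_k=0$ otherwise. Let $\tau$ be the first $k$ at which $\mathcal G_{k-1}$ has failed or $Y_k>4D_0/\varepsilon$. By (13), Theorem 4.1 applies at every step $k<\tau$, with a single deterministic $M\le M_0^C$.

Put $e_k=M^C\eta_kh_k^{33/32}$. If the constant in the schedule conditions is large enough, then $\sum_ke_k\le1$. By (2),

$$Z_k=Y_{k\wedge\tau}+\frac14\sum_{j<k\wedge\tau}\eta_jh_jD(\rho_j)+\sum_{j\ge k\wedge\tau}e_j$$

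is a nonnegative supermartingale with $Z_0\le2D_0$. Here $D(\rho_j)$ uses the kernel of step $j$. By the maximal inequality, $\sup_kZ_k\le4D_0/\varepsilon$ with probability at least $1-\varepsilon/2$. The probability that some $\mathcal G_k$ fails is at most

$$\sum_k4Pe^{-2J_k}\le C\sum_kJ_k^{-2}\le C\sum_k\eta_kh_k^3\le\frac\varepsilon2 .$$

So with probability at least $1-\varepsilon$ the process is never stopped, and $\sum_k\eta_kh_kD(\rho_k)\le16D_0/\varepsilon$. With (3), this proves part 1.

For part 2, let $\hat D_k$ be $D(\rho_k)$ with $\mathbb E_\omega$ replaced by the average over the $P$ sampled directions. Its conditional mean is $D(\rho_k)$. Thus $\sum_{k<\tau}\eta_kh_k\hat D_k$ has mean at most $4Z_0$, and is finite almost surely. Work on the event above. By (1) and Lemma A.6,

$$\mathcal W_1(\rho_k,\rho_{k+1})\le\eta_kh_k\hat D_k^{1/2}+e_k .$$

For each $j$, choose a window of consecutive indices, starting at $j$, on which $\sum_k\eta_kh_k\in[1,2]$. By Cauchy–Schwarz, every index $k$ in the window satisfies

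$$\mathcal W_1(\rho_j,\rho_k)\le\Big(2\sum_{i\ge j}\eta_ih_i\hat D_i\Big)^{1/2}+\sum_{i\ge j}e_i .$$

Some index $k(j)$ in the window also satisfies $S(\rho_{k(j)})^2\le\sum_{i\ge j}\eta_ih_iS(\rho_i)^2$. Both right sides tend to zero as $j\to\infty$. By (13) and Lemma A.7, $\rho_{k(j)}\to\pi$ in $\mathcal W_1$, and hence $\rho_j\to\pi$ in $\mathcal W_1$. Bounded second moments upgrade this to $\mathcal W_p$ for $p<2$. ∎

**Proof of Corollary 4.3.** Take $\eta=\frac12$, $h=M_0^{-C'}$ and $N=\lceil66D_0/(h\varepsilon^4)\rceil$. Take $J=\max\{P,\lceil h^{-3}\rceil\}$ and $B=J^7$. Then

$$N\eta h^{33/32}\le(33D_0\varepsilon^{-4}+1)\,h^{1/32},$$

so Theorem 4.2 applies for a large enough universal $C'$. On its event, $\frac1N\sum_{k<N}S(\rho_k)^2\le\varepsilon^3$. By Markov's inequality, at most a fraction $\varepsilon$ of the indices have $S(\rho_k)>\varepsilon$.

The network has at most $N$ blocks, each with at most $PJ^2$ ReLU units. Training uses $NB$ forward passes, $NB\ell$ MCMC steps and $2NP$ sorts of $B$ numbers. All of these are polynomial in $M_0$. ∎

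**Proof of Corollary 4.4.** Combine Corollary 4.3 with part 2 of Lemma A.7. ∎
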